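# SHORT PROOFS FOR ALLOCATION-DEPENDENT DISTORTION IN FAIR CLUSTERING ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair $k$-means Consensus Clustering (FKCC) multiplies the distortion of each group–cluster cell by the squared fraction of the group placed in that cell. The paper introducing it proves three theorems: a characterization of the exponent two, a stability bound for the risk, and a uniform convergence bound. We give short, self-contained proofs of all three at full strength. The characterization follows by comparing two degrees of homogeneity. Stability follows by comparing two objectives at the same centers. Uniform convergence then follows from one even moment, which is bounded by counting pairings. Nothing is differentiated, and the only tail inequality used is Markov's. The proofs also give slightly more: one vector of group shares suffices for the characterization, and the convergence bound holds with an explicit constant and without the logarithm of the number of groups.

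## 1 INTRODUCTION

A clustering ensemble merges several partitions of a dataset into one. In the presence of protected groups, one may also want every group to be spread over the output clusters in similar proportions. Anonymous (2026), called *the source paper* below, proposes the FKCC objective for this setting.

Its theorems answer two separate questions. Theorem 1 explains the choice of a quadratic weight: no other positive power splits into a multiple of the group-profile discrepancy plus a function of the marginal profile. Theorem 3 shows that the resulting risk can be estimated uniformly over classes of partitions, and it rests on the stability bound in Theorem 2. Since either Theorem 1 or Theorem 3 can be read as the main result, we prove all three and retain their numbering.

The original proof of Theorem 1 uses second derivatives along tangent directions of the simplex. The original proof of Theorem 3 first eliminates the cluster centers, which produces a quotient whose denominator can vanish. The quotient is regularized, differentiated along a segment and integrated, and the regularization is then removed. The sampling error is handled by the bounded-differences inequality and a Hoeffding inequality in Hilbert space. We ask: *how much of this machinery do the theorems need?*

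Our contributions are as follows:

- We prove the characterization by scaling. When the groups differ only inside two clusters of total mass $x$, one side of the relevant identity is proportional to $x^\alpha$ and the other to $x^2$.
- We prove stability before minimizing over the centers. At fixed centers the objective is a polynomial in the cell statistics, so there is no quotient to estimate.
- We prove uniform convergence from one moment bound for one feature map. This bound is proved in full, and it also removes the term $\log T$ from the original result.

## 2 RELATED WORK

**Allocation-dependent consensus.** The objective and the three theorems are due to Anonymous (2026). Its Appendices C.5 and E.1–E.4 contain the only proofs of these theorems that we know. We keep three of its elementary observations, and verify each where it is used: equal profiles determine the marginal term, the optimal centers are bounded, and the cell statistics are means of vector-valued features. We also keep its plan of deducing convergence from stability.

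**Power sums and Jensen gaps.** Splitting a cell of mass $x$ in fixed proportions changes a power sum by a multiple of $x^\alpha$. This is the recursivity of the entropies of Havrda & Charvát (1967) and Daróczy (1970), and it is the mechanism in our proof of Theorem 1. Jensen gaps are average Bregman divergences (Banerjee et al., 2005). Chodrow (2025) proves that, for a strictly convex differentiable generator, no other divergence has this property. Hu & Wang (2026) use scaling invariance to single out power and logarithmic generators. These characterizations concern general generators. Here the generator is already a power, so a comparison of degrees is enough and neither result is needed.

**Uniform convergence in clustering.** Bubeck & von Luxburg (2009) prove consistency for clustering objectives over restricted classes of partitions. Confining centers to a ball containing the data is standard in the analysis of $k$-means (Biau et al., 2008; Maurer, 2016). Our probabilistic steps are also classical. The ghost sample and the growth function come from Vapnik & Chervonenkis (1971), and we symmetrize with random signs as in Giné & Zinn (1984). Bounding even moments of sign sums by expansion goes back to Khintchine (1923); see Havrilla et al. (2021) for sharp moment comparisons in Hilbert space. We claim no novelty for these tools, only for the shorter route they give to the FKCC theorems.

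## 3 ALLOCATION PROFILES AND AGGREGATION RISK

### 3.1 Group Profiles

There are $T$ groups and $k$ clusters. The group shares $\rho_1,\dots,\rho_T$ are positive and sum to one. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let $\Delta_k^\circ$ consist of its points with positive coordinates. The profile $\mathbf p_t=(p_{t1},\dots,p_{tk})\in\Delta_k$ records how group $t$ is divided among the clusters. The marginal profile and the profile discrepancy are

$$
\bar{\mathbf p}=\sum_t\rho_t\mathbf p_t,\qquad 
\Delta_{\mathrm{prof}}=\sum_t\rho_t\|\mathbf p_t-\bar{\mathbf p}\|^2. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

### 3.2 Cell Statistics and Risk

Fix $B>0$. A collection of cell statistics $(p_{tq},s_{tq},\mathbf m_{tq})\in\mathbb R\times\mathbb R\times\mathbb R^d$ is *admissible* if, for all $t$ and $q$,

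$$
\mathbf p_t\in\Delta_k,\qquad 0\le s_{tq}\le B^2p_{tq},\qquad \|\mathbf m_{tq}\|\le Bp_{tq}. \tag{2}
$$

Write $\mathbf s_t=(s_{t1},\dots,s_{tk})$ and $\mathbf M_t=[\mathbf m_{t1},\dots,\mathbf m_{tk}]$. With $\boldsymbol\mu_q=\sum_t\rho_tp_{tq}^2\mathbf m_{tq}$ and $\beta_q=\sum_t\rho_tp_{tq}^3$, the FKCC risk of the collection is

$$
R=\sum_{q:\,\beta_q>0}\left[\sum_t\rho_tp_{tq}^2s_{tq}-\frac{\|\boldsymbol\mu_q\|^2}{\beta_q}\right]. \tag{3}
$$

### 3.3 Sampling Model

We use the fixed-representation model of the source paper. Group $t$ supplies $n_t\ge1$ i.i.d. vectors $\mathbf h_{t1},\dots,\mathbf h_{tn_t}$ from a law $P_t$ on $\mathbb R^d$ under which $\|\mathbf h\|\le B$ almost surely. The sample sizes are fixed, and $\rho_t=n_t/\sum_j n_j$. The source paper also assumes independence across groups, which is not needed below.

A $k$-partition is a measurable map $A:\mathbb R^d\to\{1,\dots,k\}$. A group-aware rule $\boldsymbol A=(A^{(1)},\dots,A^{(T)})$ has statistics

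$$
(p_{tq},s_{tq},\mathbf m_{tq})=\mathbb E_{\mathbf h\sim P_t}\Big[\mathbf 1\{A^{(t)}(\mathbf h)=q\}\,\big(1,\|\mathbf h\|^2,\mathbf h\big)\Big]. \tag{4}
$$

Its empirical statistics use the average over the sample of group $t$ in place of this expectation. Both collections are admissible because $\|\mathbf h\|\le B$. Their risks are denoted by $R(\boldsymbol A)$ and $\widehat R(\boldsymbol A)$.

Each $A^{(t)}$ ranges over a nonempty class $\mathcal H_t$, and $\mathbb H=\mathcal H_1\times\dots\times\mathcal H_T$. As in the source paper, the classes are pointwise measurable, so the suprema below are measurable. The growth function $\Pi_{\mathcal H_t}(N)$ is the largest number of labelings that $\mathcal H_t$ induces on $N$ points. We abbreviate $\Pi_t=\Pi_{\mathcal H_t}(n_t)$.

## 4 THEORETICAL ANALYSIS

We state each result with the idea of its proof. Appendices A and B give the complete arguments.

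### 4.1 The Allocation Exponent

**Theorem 1 (Characterization of the quadratic coefficient).** *Fix $k\ge3$, $T\ge2$, positive shares $\rho_t$ summing to one, and $\alpha>0$. If a constant $c>0$ and a function $M$ satisfy*

$$
\sum_t\rho_t\sum_qp_{tq}^\alpha=c\,\Delta_{\mathrm{prof}}+M(\bar{\mathbf p})
\qquad\text{for all }\mathbf p_1,\dots,\mathbf p_T\in\Delta_k^\circ, \tag{5}
$$

*then $\alpha=2$, $c=1$, and $M(\mathbf r)=\|\mathbf r\|^2$ for $\mathbf r\in\Delta_k^\circ$. Conversely, these choices satisfy Eq. (5).*

The original statement assumes Eq. (5) for every vector of positive shares, so it follows from this one. The proof lets the groups disagree on two clusters and then scales the mass of those clusters. The condition $k\ge3$ provides a place for the remaining mass.

### 4.2 Statistical Properties of the Risk

**Stability.** The quotient in Eq. (3) comes from minimizing a quadratic over a cluster center. Every optimal center can be taken in the ball of radius $B$, whatever the statistics. It therefore suffices to compare the two objectives at common centers in that ball.

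**Theorem 2 (Global stability).** *The risks $R$ and $R'$ of any two admissible collections satisfy*

$$
|R-R'|\le\sum_t\rho_t\Big(9B^2\|\mathbf p_t-\mathbf p_t'\|+\|\mathbf s_t-\mathbf s_t'\|+2B\|\mathbf M_t-\mathbf M_t'\|\Big). \tag{6}
$$

These are the constants obtained by differentiation in Eq. (65) of the source paper.

**Uniform convergence.** All the statistics of a group form the mean of a single bounded vector. An even power of a Euclidean norm is a polynomial in inner products, so the moments of its sampling error can be bounded without reference to the dimension.

**Theorem 3 (Uniform convergence).** *In the model of Section 3.3, let $0<\delta<1$. Outside an event of probability at most $\delta$,*

$$
\sup_{\boldsymbol A\in\mathbb H}|\widehat R(\boldsymbol A)-R(\boldsymbol A)|
\le53B^2\sum_t\rho_t\sqrt{\frac{\log\Pi_t+\log(6T/\delta)}{n_t}}. \tag{7}
$$

This is the original bound with its universal constant made explicit. Each group keeps its own sample size and growth function. The parameters $k$ and $d$ enter only through the growth functions, and cells may have arbitrarily small or zero mass.

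Combining the groups by Minkowski's inequality instead of a union bound gives the following refinement.

**Corollary 1 (Removal of $\log T$).** *In the same model, with probability at least $1-\delta$,*

$$
\sup_{\boldsymbol A\in\mathbb H}|\widehat R(\boldsymbol A)-R(\boldsymbol A)|
\le88B^2\sum_t\rho_t\sqrt{\frac{\log\Pi_t+\log(e/\delta)}{n_t}}. \tag{8}
$$

## 5 COMPARISON OF THE PROOFS

Table 1 lists the steps of the original and the present arguments. The proofs of Theorems 1 and 2 use different mechanisms from the originals. The proof of Theorem 3 shares symmetrization with the original, and replaces the two concentration inequalities that the original invokes without proof by a direct count.

Table 1: Steps used in each proof.

| Result | Source paper | This paper |
|---|---|---|
| Theorem 1 | Choose two equal shares; perturb along a tangent direction; differentiate twice; exclude $\alpha\le1$; specialize the direction and vary the base point | Scale two coordinates; compare degrees |
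| Theorem 2 | Prove convexity of the domain and continuity at zero mass; regularize the quotient; differentiate along a segment; integrate; pass to the limit | Write the risk as a minimum over bounded centers; bound a difference of products |
| Theorem 3, given Theorem 2 | Symmetrize; apply bounded differences; bound a Rademacher complexity using Pinelis (1994); apply the result to three feature classes per group | Symmetrize one feature class per group; count pairings; apply Markov's inequality |

## 6 CONCLUSION

The three theorems on FKCC follow from homogeneity, a comparison at common centers, and a count of pairings. These arguments recover the original statements, weaken the hypothesis of the characterization, and remove $\log T$ from the convergence bound. As in the source paper, the statistical results assume a fixed representation and do not cover base partitions learned from the aggregation sample.

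## REFERENCES

Anonymous. Allocation-dependent distortion for fair clustering ensembles. Manuscript under review for ICLR 2027, 2026.

Arindam Banerjee, Srujana Merugu, Inderjit S. Dhillon, and Joydeep Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

Gérard Biau, Luc Devroye, and Gábor Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54(2):781–790, 2008.

Sébastien Bubeck and Ulrike von Luxburg. Nearest neighbor clustering: A baseline method for consistent clustering with arbitrary objective functions. *Journal of Machine Learning Research*, 10:657–698, 2009.

Philip S. Chodrow. Equivalence of informations characterizes Bregman divergences. arXiv:2501.02104, 2025.

Zoltán Daróczy. Generalized information functions. *Information and Control*, 16:36–51, 1970.

Evarist Giné and Joel Zinn. Some limit theorems for empirical processes. *The Annals of Probability*, 12(4):929–989, 1984.

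Jan Havrda and František Charvát. Quantification method of classification processes. Concept of structural $a$-entropy. *Kybernetika*, 3(1):30–35, 1967.

Alex Havrilla, Piotr Nayar, and Tomasz Tkocz. Khinchin-type inequalities via Hadamard's factorisation. arXiv:2102.09500, 2021.

Lilian Hu and Ruodu Wang. Jensen gaps and the decomposition principle. arXiv:2610.33786, 2026.

Aleksandr Khintchine. Über dyadische Brüche. *Mathematische Zeitschrift*, 18:109–116, 1923.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

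## A DERIVATION OF THE ALLOCATION EXPONENT

*Proof of Theorem 1.* For $\gamma>0$, put

$$
D_\gamma=\sum_q\Big(\sum_t\rho_tp_{tq}^\gamma-\bar p_q^{\,\gamma}\Big).
$$

Expanding the square in Eq. (1) gives $D_2=\Delta_{\mathrm{prof}}$, which is the converse assertion.

Now assume Eq. (5). Taking all profiles equal to $\mathbf r$ gives $M(\mathbf r)=\sum_qr_q^\alpha$, so Eq. (5) says that $D_\alpha=cD_2$. Fix $a_1,\dots,a_T\in(0,1)$, not all equal, and take

$$
\mathbf p_t=\Big(xa_t,\ x(1-a_t),\ \frac{1-x}{k-2},\dots,\frac{1-x}{k-2}\Big),\qquad 0<x<1.
$$

The last $k-2$ coordinates do not depend on $t$ and contribute nothing to $D_\gamma$. The first two are proportional to $x$. Hence $D_\gamma=K_\gamma x^\gamma$ with $K_\gamma$ independent of $x$, and $K_2>0$ because the profiles differ. Thus

$$
K_\alpha x^{\alpha-2}=cK_2>0\qquad\text{for all }x\in(0,1).
$$

This forces $\alpha=2$, and then $c=1$ and $M(\mathbf r)=\|\mathbf r\|^2$. $\square$

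## B DERIVATIONS OF THE STATISTICAL BOUNDS

### B.1 Stability at Common Centers

*Proof of Theorem 2.* Let $\ell_{tq}(\mathbf u)=s_{tq}-2\langle\mathbf m_{tq},\mathbf u\rangle+p_{tq}\|\mathbf u\|^2$. Then

$$
\sum_t\rho_tp_{tq}^2\ell_{tq}(\mathbf u)=\sum_t\rho_tp_{tq}^2s_{tq}-2\langle\boldsymbol\mu_q,\mathbf u\rangle+\beta_q\|\mathbf u\|^2.
$$

If $\beta_q=0$, then $p_{tq}=0$ for every $t$, and this function vanishes. Otherwise, completing the square shows that its minimum is the $q$-th term of Eq. (3). The minimizer $\boldsymbol\mu_q/\beta_q$ has norm at most $B$ by Eq. (2). Therefore

$$
R=\min_{\|\mathbf u_1\|,\dots,\|\mathbf u_k\|\le B}\ \sum_t\rho_t\sum_qp_{tq}^2\ell_{tq}(\mathbf u_q), \tag{9}
$$

and likewise for $R'$.

Fix such centers and one cell $(t,q)$, and omit the indices. Eq. (2) gives $|\ell'|\le4B^2p'$. Since $p,p'\in[0,1]$,

$$
\begin{aligned}
|p^2\ell-p'^2\ell'|&\le p^2|\ell-\ell'|+2|p-p'|\,|\ell'|\\
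&\le p\Big(|s-s'|+2B\|\mathbf m-\mathbf m'\|+B^2|p-p'|\Big)+8B^2p'|p-p'|.
\end{aligned}
$$

Sum over $q$ using Cauchy–Schwarz and $\|\mathbf p_t\|,\|\mathbf p_t'\|\le1$, and then sum over $t$ with weights $\rho_t$. This shows that, at all centers allowed in Eq. (9), the two objectives differ by at most the right side of Eq. (6). Their minima therefore differ by no more. $\square$

### B.2 Uniform Convergence from One Moment

*Proof of Theorem 3.* Rescaling the data and the partitions by $1/B$ divides both risks by $B^2$ and preserves the growth functions. We may thus assume $B=1$.

**Reduction to a vector mean.** For a partition $A$, let $\phi_A(\mathbf h)\in(\mathbb R^{d+2})^k$ have $(1,\|\mathbf h\|^2,\mathbf h)$ in block $A(\mathbf h)$ and zero in the other blocks. Then $\|\phi_A(\mathbf h)\|^2\le3$ whenever $\|\mathbf h\|\le1$. By Eq. (4), the mean $P_t\phi_A$ lists the entries of $\mathbf p_t$, $\mathbf s_t$ and $\mathbf M_t$. Define

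$$
Z_t=\sup_{A\in\mathcal H_t}\Big\|\frac1{n_t}\sum_{i=1}^{n_t}\phi_A(\mathbf h_{ti})-P_t\phi_A\Big\|.
$$

Theorem 2 and Cauchy–Schwarz, with $9^2+1^2+2^2=86$, give

$$
\sup_{\boldsymbol A\in\mathbb H}|\widehat R(\boldsymbol A)-R(\boldsymbol A)|\le\sqrt{86}\,\sum_t\rho_tZ_t. \tag{10}
$$

**Counting pairings.** Fix $t$, write $N=n_t$, and let $r\ge1$ be an integer. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of all samples. For fixed vectors with $\|\mathbf v_i\|^2\le3$,

$$
\mathbb E\Big\|\sum_{i=1}^N\sigma_i\mathbf v_i\Big\|^{2r}
=\sum_{i_1,\dots,i_{2r}}\mathbb E[\sigma_{i_1}\cdots\sigma_{i_{2r}}]\prod_{j=1}^r\langle\mathbf v_{i_{2j-1}},\mathbf v_{i_{2j}}\rangle
\le(3rN)^r. \tag{11}
$$

Indeed, each term is at most $3^r$, and it vanishes unless the $2r$ positions can be split into pairs carrying equal indices. There are $1\cdot3\cdots(2r-1)\le r^r$ pairings, by the arithmetic–geometric mean inequality. Each pairing admits $N^r$ choices of indices.

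**Symmetrization.** Write $\mathbf h_i=\mathbf h_{ti}$, and let $(\mathbf h_i')$ be an independent copy of this sample. With suprema over $A\in\mathcal H_t$,

$$
\begin{aligned}
\mathbb E\big[(NZ_t)^{2r}\big]
&\le\mathbb E\sup_A\Big\|\sum_i\big(\phi_A(\mathbf h_i)-\phi_A(\mathbf h_i')\big)\Big\|^{2r}\\
&=\mathbb E\sup_A\Big\|\sum_i\sigma_i\big(\phi_A(\mathbf h_i)-\phi_A(\mathbf h_i')\big)\Big\|^{2r}\\
&\le4^r\,\mathbb E\sup_A\Big\|\sum_i\sigma_i\phi_A(\mathbf h_i)\Big\|^{2r}.
\end{aligned}
$$

The first line is Jensen's inequality. The second holds because exchanging $\mathbf h_i$ and $\mathbf h_i'$ preserves the joint law. The third uses the triangle inequality and $(a+b)^{2r}\le2^{2r-1}(a^{2r}+b^{2r})$.

Given the sample, the sequence $(\phi_A(\mathbf h_i))_{i\le N}$ is determined by the labels $A(\mathbf h_i)$, so it takes at most $\Pi_t$ values as $A$ varies. Bound the last supremum by the sum over these values and apply Eq. (11) to each. This gives

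$$
\mathbb E\big[Z_t^{2r}\big]\le\Pi_t\Big(\frac{12r}{n_t}\Big)^r. \tag{12}
$$

**Choice of the moment.** Take $r_t=\lceil\log(T\Pi_t/\delta)\rceil\ge1$. By Markov's inequality and Eq. (12),

$$
\Pr\Big(Z_t>\sqrt{12e\,r_t/n_t}\Big)\le\Pi_te^{-r_t}\le\delta/T.
$$

With probability at least $1-\delta$, none of these $T$ events occurs. Eq. (10) then gives Eq. (7), because $r_t\le\log\Pi_t+\log(6T/\delta)$ and $\sqrt{86\cdot12e}<53$. $\square$

### B.3 Removing the Union Bound over Groups

*Proof of Corollary 1.* Again assume $B=1$. Put $r_0=\lceil\log(1/\delta)\rceil\ge1$, and now take $r_t=\lceil\log(\Pi_t/\delta)\rceil\ge r_0$, so that $\Pi_t\le e^{r_t}$. Minkowski's inequality, monotonicity of $L^p$ norms, and Eq. (12) give

$$
\Big\|\sum_t\rho_tZ_t\Big\|_{L^{2r_0}}\le\sum_t\rho_t\|Z_t\|_{L^{2r_t}}\le\sum_t\rho_t\sqrt{\frac{12e\,r_t}{n_t}}.
$$

By Markov's inequality, $\sum_t\rho_tZ_t$ exceeds $\sqrt e$ times the right side with probability at most $e^{-r_0}\le\delta$. Eq. (10) then gives Eq. (8), because $r_t\le\log\Pi_t+\log(e/\delta)$ and $e\sqrt{86\cdot12}<88$. $\square$
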